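# Near-Optimal Column Layouts for Block Approximate Matrix Multiplication

Claude

*Autonomous unpublished manuscript*

## Abstract

Block sampling approximates a matrix product $\mathbf{AB}$ by reading a few groups of $q$ adjacent columns of $\mathbf A$ and the matching rows of $\mathbf B$. In the worst case, a block is no more useful than a single column. The standard example of this failure (Yang and Musco, 2023) is hard only because of the order in which its columns are stored. We ask what is possible when that order may be chosen from $\mathbf A$, before $\mathbf B$ or the target accuracy is known.

For unbiased sampling with a mean squared error guarantee against every $\mathbf B$, we give an exact formula for the number of blocks that an order requires. We then compute, in polynomial time, a single order that is within a constant factor of the best order at every accuracy. A randomized near-linear time version reads $O(\log^2 n)$ additional blocks, where $n$ is the number of columns. Some constant factor loss is necessary unless P = NP. Finally, we determine the worst-case cost of the best order up to constants. The full factor $q$ saving over column sampling is available once the stable rank of $\mathbf A$ is of order $q\log n$, but stable rank $q$ is not always enough.

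**2012 ACM Subject Classification** Theory of computation → Sketching and sampling

**Keywords and phrases** Approximate matrix multiplication, block sampling, data layout, matrix paving

## 1 Introduction

Sampling is one of the simplest ways to speed up a matrix product. Given $\mathbf A\in\mathbb R^{m\times n}$ and $\mathbf B\in\mathbb R^{n\times p}$, the method of Drineas, Kannan, and Mahoney [5] picks $O(1/\epsilon^2)$ columns of $\mathbf A$ and the matching rows of $\mathbf B$. It rescales them to form matrices $\mathbf C$ and $\mathbf D$ with $\mathbb E[\mathbf{CD}]=\mathbf{AB}$ and

$$\mathbb E\|\mathbf{AB}-\mathbf{CD}\|_F^2\le\epsilon^2\|\mathbf A\|_F^2\|\mathbf B\|_F^2.\tag{1}$$

### 1.1 Block Sampling

Slow memory delivers $q$ adjacent columns for roughly the price of one, so it is natural to sample whole blocks. Wu [18] found the optimal probabilities for independent draws from a fixed partition. Yang and Musco [19] showed how to approximate them in near-linear time with their Hutch AMM method, and Charalambides, Pilanci, and Hero [3] proposed a cheaper alternative.

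All three methods use $O(1/\epsilon^2)$ *blocks* in the worst case. Yang and Musco point out that $O(1/(q\epsilon^2))$ blocks cannot suffice in general, since $\mathbf A$ might have one nonzero column per block [19, footnote 1]. They also suggest exploring other partitions. Their example disappears if the nonzero columns are stored together, which leads to our question.

> *Suppose $\mathbf A$ is stored once, in a column order of our choice, and is later multiplied by arbitrary matrices at arbitrary accuracies. How many blocks must be read, and how can the best order be found?*

### 1.2 Our Contributions

Let $n=\ell q$, padding with zero columns if necessary. A *layout* $\mathcal P$ is a partition of $\{1,\dots,n\}$ into $\ell$ blocks of size $q$. The rows of $\mathbf B$ are stored in the same blocks.

A *block sampler* chooses a random set of blocks, lets $\mathbf D$ consist of the rows of $\mathbf B$ in those blocks, and returns $\mathbf{CD}$ with $\mathbb E[\mathbf{CD}]=\mathbf{AB}$. The matrix $\mathbf C$ is arbitrary, and all choices may depend on both $\mathbf A$ and $\mathbf B$.

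For $\tau>0$, let $c_\tau(\mathcal P)$ be the smallest $c$ for which some block sampler, for every $\mathbf B$ with any number of columns, uses at most $c$ blocks in expectation and satisfies

$$\mathbb E\|\mathbf{AB}-\mathbf{CD}\|_F^2\le\tau\|\mathbf B\|_F^2.$$

Equation (1) is the case $\tau=\epsilon^2\|\mathbf A\|_F^2$. Because the guarantee holds for every $\mathbf B$, that matrix may depend on the layout or on earlier outputs, as it does in iterative methods.

#### 1.2.1 The Cost of a Layout

Let $\mathbf A^{(\Theta)}$ contain the columns indexed by $\Theta$, and write $s(\Theta)=\|\mathbf A^{(\Theta)}\|_2^2$.

**Proposition 1.** *For every layout $\mathcal P$ and every $\tau>0$,*

$$c_\tau(\mathcal P)=\sum_{\Theta\in\mathcal P}\frac{s(\Theta)}{s(\Theta)+\tau}.$$

We also consider $\Phi(\mathcal P)=\sum_{\Theta\in\mathcal P}s(\Theta)$. By Cauchy–Schwarz, $\Phi(\mathcal P)/c$ is the maximum over $\|\mathbf B\|_F=1$ of Wu's error bound for $c$ samples [19, Equation (7)]. A layout with small $\Phi$ therefore improves the guarantee of Hutch AMM with no change to that method. We write $c_\tau^*$ and $\Phi^*$ for the minima over all layouts.

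#### 1.2.2 One Layout for Every Accuracy

Our main result is that a single layout competes with the best layout for each $\tau$.

**Theorem 2.** *The following hold with absolute implied constants.*

*(a) For rational $\mathbf A$, a deterministic polynomial-time algorithm finds a layout $\mathcal P$ with*

$$c_\tau(\mathcal P)=O(c_\tau^*)\ \text{ for all }\tau>0,\qquad \Phi(\mathcal P)=O(\Phi^*).$$

*(b) A randomized algorithm using $(\mathrm{nnz}(\mathbf A)+n)\,\mathrm{polylog}(mn)$ arithmetic operations finds, with high probability, a layout $\mathcal P$ with*

$$c_\tau(\mathcal P)=O(c_\tau^*+\log^2n)\ \text{ for all }\tau>0,\qquad \Phi(\mathcal P)=O\big(\Phi^*+\max_i\|\mathbf A^{(i)}\|_2^2\log^2 n\big).$$

#### 1.2.3 The Limits of Reordering

Next we determine how much the best layout saves in the worst case.

**Theorem 3.** *Let $1\le r\le n$ and $\tau>0$. Set*

$$\Lambda=\ln\big(2+\ell\min\{1,\tau\}\big),\qquad \Gamma=1+\frac rq+\frac{\Lambda}{\ln(2+q\Lambda/r)}.$$

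*Over all $\mathbf A$ with $n=\ell q$ columns, any number of rows, $\|\mathbf A\|_2\le1$, and $\|\mathbf A\|_F^2\le r$, the supremum of $c^*_\tau$ is within absolute constant factors of*

$$\min\{\ell,\ r/\tau,\ \Gamma/\tau\}.$$

To interpret this, let $r$ be the stable rank $\|\mathbf A\|_F^2/\|\mathbf A\|_2^2$ and let $\tau=\epsilon^2r$. The term $r/\tau$ is the familiar $1/\epsilon^2$. When $r\ge q\Lambda$, the theorem gives $O(1/(q\epsilon^2))$ blocks.

Apart from the trivial cases $q=O(1)$ and $n=O(1/\epsilon^2)$, this threshold is necessary up to a constant. For example, take $r=q\ge\ln\ell$ and constant $\tau$. Then $1/(q\epsilon^2)$ is constant, but the worst case requires on the order of $\ln\ell/\ln\ln\ell$ blocks.

There is also a computational limit.

**Proposition 4.** *Unless P = NP, no polynomial-time algorithm always finds a layout with $\Phi(\mathcal P)<\frac76\Phi^*$, and none always finds one with $c_1(\mathcal P)<\frac{25}{24}c_1^*$.*

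### 1.3 Earlier Work and Techniques

The closest work is that of Needell and Ward [14], who showed that $\Phi$ governs batched stochastic gradient descent for least squares. The first step of their procedure asks for a partition that roughly minimizes $\Phi$, and they show that sorting by norm works for incoherent matrices. Theorem 2 carries out this step for arbitrary matrices. We know of no earlier constant factor approximation for $\Phi^*$, or of any study of the layout problem for $c_\tau$. An expression like that in Proposition 1 arises for unbiased low-rank approximation [10].

When all columns have equal norm, minimizing $\Phi$ is essentially a matrix paving problem, as used for block Kaczmarz methods [13]. Pavings of optimal order exist by the solution of the Kadison–Singer problem [12], which was recently made algorithmic [6].

With unequal norms, one must also decide which scales should share blocks. Even paving each norm class perfectly can lose a factor $\Omega(\log q)$ (Section 4.3). We make this decision with a semidefinite program, round its solution, and merge the solutions for different accuracies.

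Several ingredients adapt known ideas:

- covering by multiplicative weights [20];
- bit-by-bit rounding [11];
- trimming a random set of columns by convex optimization [16];
- the barrier method [2] and its randomized online form [4];
- doubling to serve many concave costs at once [7].

### 1.4 Paper Organization

Section 2 proves Proposition 1 and describes the algorithm. Section 3 proves Theorem 2. Section 4 proves Theorem 3 and Proposition 4 and examines simpler layouts. Section 5 concludes.

## 2 Methodology

### 2.1 Notation

Assume $n\ge2$ and $\mathbf A\ne0$. Index the columns $\mathbf a_i=\mathbf A^{(i)}$ so that $\nu_i=\|\mathbf a_i\|_2^2$ is nonincreasing. The set function $s$ is monotone and subadditive. For $\tau\in(0,\infty]$, define

$$\Phi_\tau(\mathcal P)=\sum_{\Theta\in\mathcal P}\min\{s(\Theta),\tau\},\qquad \Phi_\tau^*=\min_{\mathcal P}\Phi_\tau(\mathcal P).$$

Thus $\Phi_\infty=\Phi$. The block containing $\mathbf a_1$ shows that $\Phi_\tau^*\ge\min\{\tau,\nu_1\}$. For finite $\tau$, Proposition 1 gives

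$$c_\tau(\mathcal P)\le\Phi_\tau(\mathcal P)/\tau\le2c_\tau(\mathcal P).\tag{2}$$

The *load* of vectors $\mathbf u_i$ with weights $z_i\ge0$ is $\|\sum_iz_i\mathbf u_i\mathbf u_i^T\|_2$. The load of a set uses unit weights. The power method gives an upper estimate of a load, within a factor of two, in near-linear time with high probability. The notation $\tilde O$ hides factors polylogarithmic in $mn$.

We use three results from the literature.

**Fact 5** ([6]; for existence see also [9, 12]). *Given rational symmetric matrices $\mathbf H_e$ of rank at most one, a deterministic polynomial-time algorithm finds signs $\xi_e$ with $\|\sum_e\xi_e\mathbf H_e\|_2\le13\|\sum_e\mathbf H_e^2\|_2^{1/2}$.*

By continuity, such signs also exist for real matrices.

**Fact 6** ([15, Corollary 1.2]; see also [1]). *Given matrices $\mathbf Q_1,\dots,\mathbf Q_n$ with $M$ nonzeros in total, consider maximizing $\sum_ix_i$ subject to $x\ge0$ and $\sum_ix_i\mathbf Q_i\mathbf Q_i^T\preceq\mathbf I$. A feasible solution with at least half the optimal value can be found in $\tilde O(M+n)$ time with high probability.*

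**Fact 7** ([17, Theorem 5.1.1]). *Take at most $n$ vectors $\mathbf u_i$ of norm at most one, and retain each independently with probability $z_i$. The expected load of the retained set is at most $(e-1)\|\sum_iz_i\mathbf u_i\mathbf u_i^T\|_2+\ln n$.*

### 2.2 Optimal Sampling for a Fixed Layout

*Proof of Proposition 1.* Write $s_j=s(\Theta_j)$ and $\pi_j=s_j/(s_j+\tau)$. Blocks with $s_j=0$ can be ignored.

For the upper bound, include block $j$ independently with probability $\pi_j$ and give it weight $1/\pi_j$. This is unbiased, and its mean squared error is

$$\sum_j\Big(\frac1{\pi_j}-1\Big)\|\mathbf A^{(\Theta_j)}\mathbf B_{(\Theta_j)}\|_F^2\le\sum_j\frac\tau{s_j}\,s_j\|\mathbf B_{(\Theta_j)}\|_F^2\le\tau\|\mathbf B\|_F^2.$$

For the lower bound, let column $j$ of $\mathbf B$ be supported on $\Theta_j$, where it equals $\pi_j/\sqrt{s_j}$ times a unit top right singular vector of $\mathbf A^{(\Theta_j)}$. Column $j$ of $\mathbf{AB}$ then has norm $\pi_j$.

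Suppose a sampler uses block $j$ with probability $p_j$. Column $j$ of $\mathbf{CD}$ vanishes unless that block is used. By unbiasedness and Cauchy–Schwarz, its expected squared norm is at least $\pi_j^2/p_j$. The error guarantee therefore implies

$$\sum_j\pi_j^2\Big(\frac1{p_j}-1\Big)\le\tau\|\mathbf B\|_F^2=\sum_j\pi_j^2\Big(\frac1{\pi_j}-1\Big).$$

So $\sum_j\pi_j^2/p_j\le\sum_j\pi_j$. Since $(\sum_j\pi_j)^2\le(\sum_jp_j)(\sum_j\pi_j^2/p_j)$, we conclude that $\sum_jp_j\ge\sum_j\pi_j$. ◀

### 2.3 The Layout Algorithm

An *assignment program* has at most $n$ items, $K$ classes, and a vector $\mathbf v_{ik}$ for each allowed item–class pair. It is the convex problem

$$\min\ \sum_{k}F_k(z),\qquad F_k(z)=\Big\|\sum_iz_{ik}\mathbf v_{ik}\mathbf v_{ik}^T\Big\|_2,\qquad z\ge0,\quad\sum_kz_{ik}=1\ \text{ for all }i.$$

The *layout program* for $\tau\in(0,\infty]$ takes the columns as items. Put $t_0=\min\{\tau,\nu_1\}$. There are two kinds of classes.

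- There is a *level* for each $t=t_02^{-k}$ with $0\le k\le\lceil\log_2\ell\rceil$. Column $i$ is allowed there if $\nu_i\le t$, with vector $\mathbf v_{it}=(\mathbf a_i,\sqrt{t/q})\in\mathbb R^{m+1}$.
- If $\tau<\infty$, there is a *head* class. Every column is allowed there, with the one-dimensional vector $\sqrt{\tau/q}$.

Level $t$ represents blocks with $s(\Theta)\approx t$, and the extra coordinate charges for the space that a column occupies. The head represents blocks that are always read.

A *candidate* $(H,\mathcal Q)$ consists of a set $H$ of columns, called its head, and a partition $\mathcal Q$ of the other columns into sets of size at most $q$. We write $\Phi(\mathcal Q)=\sum_{\Theta\in\mathcal Q}s(\Theta)$.

**Algorithm 1** Column layout for block sampling.

**Input:** $\mathbf A\in\mathbb R^{m\times n}$ and block size $q$.
**Output:** A layout $\mathcal P$.

1. Let $\mathcal T$ contain $\infty$ and all positive numbers $2^k\nu_{hq+1}$, where $h\in\{1,2,4,\dots\}$, $h<\ell$, and $0\le k\le\lceil\log_2n\rceil$.
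2. For each $\tau\in\mathcal T$, approximately solve the layout program and round it to a candidate (Lemma 12).
3. For each $h$ as above, add the candidate with $H=\{1,\dots,hq\}$ and all other columns as singletons.
4. Merge the candidates into one layout (Lemma 13).

There are $O(\log^2n)$ candidates. The following claim shows that their programs can be solved quickly.

**Claim 8.** *An assignment program whose vectors have $M$ nonzeros can be solved within a factor $26$ in $\tilde O(K^3(M+n))$ time, with high probability.*

*Proof.* The optimum $\mathrm{OPT}$ lies in $[\mu,n\mu]$, where $\mu=\max_i\min_k\|\mathbf v_{ik}\|_2^2$. The case $\mu=0$ is trivial. Otherwise, try $Y=\mu,2\mu,4\mu,\dots$ until the following procedure succeeds.

Start with weights $w_i=1$, and let $W$ denote their current sum. In each round, consider every class $k$ and every budget $y\in\{Y/K,2Y/K,\dots,Y\}$. Approximately maximize $\sum_iw_ix_i$ over vectors $x$ supported on the allowed items, subject to $0\le x\le1$ and load at most $y$ in class $k$. After rescaling the variables, this is an instance of Fact 6, with the bounds $x_i\le1$ in additional diagonal coordinates.

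Select a solution of value at least $Wy/(4Y)$, or report failure if none is found. Add it to the assignment for its class, and multiply each $w_i$ by $1-x_i/2$. Stop when the selected budgets sum to at least $16Y\ln n$. This takes $O(K\log n)$ rounds.

No round fails if $Y\ge\mathrm{OPT}$. To see this, take an optimal $z^*$ and round each $F_k(z^*)$ up to a positive multiple $y_k$ of $Y/K$. Then $\sum_ky_k\le2Y$, so some $k$ has $\sum_iw_iz^*_{ik}\ge Wy_k/(2Y)$. Fact 6 recovers half of this value.

Each round multiplies $W$ by at most $e^{-y/(8Y)}$, so finally $W\le1/n$. Since $1-x/2\ge2^{-x}$ on $[0,1]$, every item has received total assignment at least $\log_2n$. Normalizing these totals to one gives a solution of value at most $(16\ln n+1)Y/\log_2n\le13Y$. The first successful $Y$ is at most $2\,\mathrm{OPT}$. ◁

## 3 Approximation Analysis

We first compare the layout program with the best layout.

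**Lemma 9.** *The layout program for $\tau$ has optimum at most $4\Phi_\tau^*$.*

*Proof.* Take a layout attaining $\Phi_\tau^*$. Send each block with $s(\Theta)>\tau$ to the head, where it costs $\tau$. Send every other block to the smallest level $t\ge s(\Theta)$, or to $t_0$ if there is no such level. In the latter case $t_0=\nu_1$, so all of these assignments are allowed.

A block sent to level $t$ adds at most $s(\Theta)+t$ to the objective. We have $t\le2s(\Theta)$ unless $t$ is the lowest level, in which case $t\le t_0/\ell$. The total is at most $3\Phi_\tau^*+t_0\le4\Phi_\tau^*$. ◀

### 3.1 Rounding

We need two tools for distributing vectors among bins. The first is used for part (a) of Theorem 2.

**Lemma 10.** *Suppose item $i$ has a vector $\mathbf u_{ij}$ of norm at most one for each allowed bin $j$. Given a fractional assignment in which every bin has load at most one, there is an integral assignment in which every bin has load $O(1)$. For rational data it can be found in deterministic polynomial time.*

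*Proof.* Let there be $J$ bins, and take $b=\lceil\log_2(nJ)\rceil$. Round each fraction $z_{ij}$ down to a multiple of $2^{-b}$, and give each item's missing mass to one of its allowed bins. All loads are now at most $\mu_b=2$.

Suppose all fractions are multiples of $2^{-k}$, with $k\ge1$, and all loads are at most $\mu_k$. For each item $i$, an even number of the integers $2^kz_{ij}$ are odd. Group the corresponding bins into ordered pairs $(j,j')$.

Work in a direct sum with two copies of the vector space for each bin. For each triple $e=(i,j,j')$, let $\mathbf w_e$ equal $2^{-k/2}\mathbf u_{ij}$ in the first copy for $j$, equal $2^{-k/2}\mathbf u_{ij'}$ in the second copy for $j'$, and vanish elsewhere. Then $\|\mathbf w_e\|_2^2\le2^{1-k}$. Paired fractions are at least $2^{-k}$, and $(\mathbf x+\mathbf y)(\mathbf x+\mathbf y)^T\preceq2\mathbf x\mathbf x^T+2\mathbf y\mathbf y^T$. Hence $\sum_e\mathbf w_e\mathbf w_e^T\preceq2\mu_k\mathbf I$.

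Fact 5 now gives signs with

$$\Big\|\sum_e\xi_e\mathbf w_e\mathbf w_e^T\Big\|_2\le26\sqrt{2^{-k}\mu_k}.$$

For each $e$, add $\xi_e2^{-k}$ to $z_{ij}$ and subtract it from $z_{ij'}$. The result is a valid assignment in multiples of $2^{-(k-1)}$.

The change in any bin's matrix is the difference of two diagonal blocks of the signed sum. We may therefore take $\sqrt{\mu_{k-1}}=\sqrt{\mu_k}+26\cdot2^{-k/2}$. At $k=0$ the assignment is integral, and $\sqrt{\mu_0}<65$. ◀

For part (b), we use random bins and allow some vectors to be left over.

**Lemma 11.** *There is an absolute constant $\kappa$ with the following property. Suppose at most $n$ vectors, each of norm at most one, have load at most an integer $N\ge\kappa\ln n$. In near-linear time, with high probability, we can split them into at most $N$ bins of load $O(1)$ and a leftover set of load at most $N/2$.*

*Proof.* We may assume that the vectors are nonzero and that $N\le n$, since otherwise singletons suffice. Take $\kappa\ge6$ and throw each vector into a uniformly random bin. We first show that, with probability at least $1/2$, one can discard a set of load at most $48N/\kappa$ so that every bin has load at most $\kappa+3$.

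*The discarding rule.* Process the vectors in order, maintaining

$$\mathbf X_j=\kappa\mathbf I+\frac3N\sum_{\mathbf u\text{ processed}}\mathbf u\mathbf u^T-\sum_{\mathbf u\text{ kept in }j}\mathbf u\mathbf u^T.$$

Call bin $j$ *open* for the next vector $\mathbf u$ if $\alpha_j=\mathbf u^T\mathbf X_j^{-1}\mathbf u\le1/2$, and *closed* otherwise. Keep $\mathbf u$ exactly when it lands in an open bin. This preserves $0\prec\mathbf X_j\preceq(\kappa+3)\mathbf I$, so the vectors kept in each bin have load at most $\kappa+3$.

*A supermartingale.* Fix a unit vector $\mathbf x$ and define

$$\Psi=\prod_{j=1}^N\big(\kappa\,\mathbf x^T\mathbf X_j^{-1}\mathbf x\big).$$

Initially $\Psi=1$. Consider one step. Put $\gamma=3/N\le1$ and $\rho_j=(\mathbf x^T\mathbf X_j^{-1}\mathbf u)^2/(\mathbf x^T\mathbf X_j^{-1}\mathbf x)$, so that $\rho_j\le\alpha_j$.

First add $\gamma\mathbf u\mathbf u^T$ to every $\mathbf X_j$. By the Sherman–Morrison formula, this multiplies factor $j$ of $\Psi$ by $1-\gamma\rho_j/(1+\gamma\alpha_j)$. That multiplier is always at most one, and it is at most $e^{-2\rho_j/N}$ for open bins. The updated parameters are

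$$\alpha_j'=\frac{\alpha_j}{1+\gamma\alpha_j}\le\alpha_j,\qquad\rho_j'=\frac{\rho_j}{(1+\gamma\alpha_j)(1+\gamma\alpha_j-\gamma\rho_j)}\le\rho_j.$$

If $\mathbf u$ lands in an open bin $j$, subtracting $\mathbf u\mathbf u^T$ then multiplies factor $j$ by $1+\rho_j'/(1-\alpha_j')\le1+2\rho_j$.

With $\sigma=\frac2N\sum_{j\text{ open}}\rho_j$, the expected multiplier of $\Psi$ is therefore at most $e^{-\sigma}(1+\sigma)\le1$. Hence $\mathbb E\Psi\le1$ at every step.

*Few bins are closed.* Take $\mathbf x=\mathbf u_i/\|\mathbf u_i\|_2$, and consider the moment before $\mathbf u_i$ is processed. Each closed bin contributes a factor greater than $\kappa/2\ge e$. Every bin contributes at least $\kappa/(\kappa+3)\ge e^{-3/\kappa}$. If at least $6N/\kappa$ bins are closed, then $\Psi\ge e^{3N/\kappa}\ge n^3$. By Markov's inequality and a union bound, with probability at least $1-n^{-2}$ this happens for no $i$.

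*The discarded set.* Generate the bin of $\mathbf u_i$ by listing the closed bins first and taking entry $\lceil N\omega_i\rceil$, where the $\omega_i$ are independent and uniform on $(0,1]$. The resulting bin choices are still independent and uniform.

On the preceding event, every discarded vector has $\omega_i\le6/\kappa$. By Fact 7, the set of all vectors with $\omega_i\le6/\kappa$ has expected load at most $6(e-1)N/\kappa+\ln n\le12N/\kappa$. Its load exceeds $48N/\kappa$ with probability at most $1/4$. Since $n^{-2}\le1/4$, the existence claim follows.

*Finding the set quickly.* Given the random bins, form an assignment program with two classes.

- In the *keep* class, item $i$ has vector $\mathbf u_i/\sqrt{\kappa+3}$, placed in coordinates reserved for its bin.
- In the *discard* class, it has vector $\mathbf u_i\sqrt{\kappa/(48N)}$.

With probability at least $1/2$, the optimum is at most $2$. In that case Claim 8 finds a solution of value at most $52$, and sending each item to its majority class gives value at most $104$. Every bin then has load at most $104(\kappa+3)$. The leftover has load at most $104\cdot48N/\kappa$, which is at most $N/4$ for $\kappa=20000$.

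Repeat $O(\log n)$ times. Use the power method to select a trial that meets these two bounds within a factor of two. ◀

We can now round the layout program. Let $\lambda=0$ for the polynomial-time algorithm and $\lambda=\log^2n$ for the near-linear time algorithm.

**Lemma 12.** *Within the time and success bounds of Theorem 2, we can find, for any given $\tau\in(0,\infty]$, a candidate with*

$$\tau|H|/q+\Phi(\mathcal Q)=O\big(\Phi_\tau^*+\lambda\min\{\tau,\nu_1\}\big).$$

*For $\tau=\infty$, the head is empty and the first term is omitted.*

*Proof.* Solve the layout program within a constant factor, using the ellipsoid method for (a) and Claim 8 for (b). In (a), the square roots in our vectors can be rounded to powers of two. This keeps the data rational and affects only constants.

Put a column in $H$ if at least half of it is assigned to the head. For every other column, remove its head fraction and renormalize. This at most doubles the cost. Let $y_t$ be the resulting load of level $t$. By Lemma 9,

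$$\tau|H|/q+\sum_ty_t=O(\Phi_\tau^*).$$

At level $t$, use the vectors $\mathbf u_{it}=\mathbf v_{it}/\sqrt{2t}$, which have norm at most one and fractional load $y_t/(2t)$. Suppose a set $\Theta$ of these vectors has load at most $L$. Restricting to the first $m$ coordinates and to the last coordinate gives

$$s(\Theta)\le2tL,\qquad|\Theta|\le2qL.\tag{3}$$

Thus a bin of load $O(1)$ can be cut into $O(1)$ sets of size at most $q$, contributing $O(t)$ to $\Phi(\mathcal Q)$. Note also that $\sum_tt\le2t_0\le2\Phi_\tau^*$.

*Part (a).* Give level $t$ a positive integer number $N_t\in[y_t/t,\,2y_t/t+1]$ of bins, and spread its fractional assignment evenly among them. Apply Lemma 10 to the bins of all levels together. This gives $\Phi(\mathcal Q)=O(\sum_ttN_t)=O(\Phi_\tau^*)$.

*Part (b).* Send each column independently to a level, using its fractions as probabilities. Let $L_t$ be the resulting load of the vectors $\mathbf u_{it}$ at level $t$. Fact 7 gives $\mathbb E L_t\le y_t/t+\ln n$. Keeping the best of $O(\log n)$ trials, as estimated by the power method, gives with high probability

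$$\sum_ttL_t=O(\Phi_\tau^*+t_0\log n).$$

At each level, start with an integer $N\in[L_t,2L_t+1]$. While $N\ge\kappa\ln n$, apply Lemma 11, replace $N$ by $\lceil N/2\rceil$, and continue with the leftover. This creates $O(L_t+\log n)$ bins of load $O(1)$.

The final leftover has load $O(\log n)$. By (3), it can be cut into $O(\log n)$ sets of size at most $q$, each with $s(\Theta)=O(t\log n)$. The level therefore contributes $O(tL_t+t\log^2n)$. Summing over levels proves the lemma. ◀

### 3.2 Merging the Candidates

**Lemma 13.** *Given a list of candidates, we can form one layout $\mathcal P$ such that, for every candidate $(H,\mathcal Q)$ in the list, the blocks of $\mathcal P$ after the first $\lceil|H|/q\rceil$ have total $s$-value $O(\Phi(\mathcal Q))$. For polylogarithmically many candidates, this takes near-linear time with high probability, or deterministic polynomial time.*

*Proof.* Give each candidate a label in $[\Phi(\mathcal Q),4\Phi(\mathcal Q)]$ that is zero or a power of two. For each label, retain a candidate with the smallest head. List the retained candidates as $(H_k,\mathcal Q_k)$, with labels $\phi_1<\phi_2<\cdots$. It suffices to bound the stated total by $4\phi_k$ for each of them.

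Assign each column to the first retained candidate whose head does not contain it. Store the unassigned columns first, followed by the assigned columns in decreasing order of $k$. Among columns assigned to $k$, keep those from the same set of $\mathcal Q_k$ adjacent. Cut this order into blocks of size $q$.

The columns that are unassigned or assigned to an index greater than $k$ form a prefix, and they all lie in $H_k$. Blocks after the first $\lceil|H_k|/q\rceil$ therefore contain only columns assigned to indices at most $k$.

The columns assigned through any one set of a partition $\mathcal Q_{k'}$ meet at most two blocks. By monotonicity and subadditivity of $s$, the total is at most $2\sum_{k'\le k}\phi_{k'}\le4\phi_k$. ◀

*Proof of Theorem 2.* The running times follow from the lemmas, since there are $O(\log^2n)$ candidates and $O(\log n)$ classes in each program. The candidate for $\tau=\infty$ has an empty head, so Lemmas 12 and 13 give

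$$\Phi(\mathcal P)=O(\Phi^*+\lambda\nu_1).$$

Now fix a finite $\tau$. By (2), it remains to prove that $\Phi_\tau(\mathcal P)=O(\Phi_\tau^*+\lambda\tau)$.

If $\Phi_\tau^*<\tau$, then no block of an optimal layout has $s(\Theta)\ge\tau$. Hence $\nu_1\le\Phi^*=\Phi_\tau^*<\tau$, and the bound on $\Phi(\mathcal P)$ suffices.

Otherwise, choose a power of two $h\ge1$ with $\Phi_\tau^*\le h\tau<2\Phi_\tau^*$. If $h\ge\ell$, every layout has cost at most $\ell\tau<2\Phi_\tau^*$. So assume $h<\ell$.

An optimal layout has at most $h$ blocks with $s(\Theta)>\tau$, which implies $\nu_{hq+1}\le\tau$. By Lemma 13, every candidate satisfies

$$\Phi_\tau(\mathcal P)\le\tau+\tau|H|/q+O(\Phi(\mathcal Q)).$$

There are two cases.

- If $\tau\ge n\nu_{hq+1}$, the candidate from step 3 has $|H|=hq$ and $\Phi(\mathcal Q)\le\tau$.
- If $\tau<n\nu_{hq+1}$, then $\mathcal T$ contains some $\tau'\in[\tau,2\tau]$. Since $\Phi_{\tau'}^*\le2\Phi_\tau^*$, the candidate for $\tau'$ has $\tau|H|/q+\Phi(\mathcal Q)=O(\Phi_\tau^*+\lambda\tau)$.

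Either candidate gives the required bound. ◀

## 4 Worst-Case Instances

### 4.1 The Best Possible Saving

*Proof of Theorem 3.* By (2), it suffices to show that the supremum of $\Phi_\tau^*$ has order $\min\{\ell\tau,r,\Gamma\}$. Put $T=\lceil1/\tau\rceil$ and $\xi=q\Lambda/r$.

*Upper bound.* Every layout has $\Phi_\tau\le\min\{\ell\tau,r\}$. To obtain $O(\Gamma)$, put the $Tq$ longest columns in the head, or all columns if $T\ge\ell$. The first $T$ blocks of any layout cost at most $T\min\{\tau,1\}\le2$.

Fix an integer $R\ge2$. For $k\ge0$, let stratum $k$ contain the columns with indices in $(TqR^k,TqR^{k+1}]$. At most $1+\Lambda/\ln R$ strata are nonempty. For each of these, set $t_k=\nu_{TqR^k}\le1$. Strata with $t_k=0$ cost nothing.

In any other stratum, the vectors $(\mathbf a_i,\sqrt{t_k/q})/\sqrt{2t_k}$ have norm at most one and load at most $1/t_k+TR^{k+1}$. Spread them evenly over $\lceil1/t_k+TR^{k+1}\rceil$ bins. By Lemma 10 and (3), the stratum splits into sets of size at most $q$ with total $s$-value $O(1+t_kTR^{k+1})$.

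The index ranges $[1,Tq]$, $(Tq,TqR]$, $(TqR,TqR^2],\dots$ are disjoint. The one ending at $TqR^k$ contains at least $TqR^k/2$ columns, each with squared norm at least $t_k$. Thus $\sum_kt_kTqR^k\le2r$. Lemma 13, applied to this single candidate, gives

$$\Phi_\tau^*=O\Big(1+\frac\Lambda{\ln R}+\frac{Rr}q\Big).$$

Take $R=\lceil\sqrt{2+\xi}\rceil$. Then $\Lambda/\ln R\le2\Lambda/\ln(2+\xi)$. If $\xi\le1$, then $Rr/q=O(r/q)$. If $\xi>1$, then $Rr/q=O(\Lambda/\sqrt\xi)=O(\Lambda/\ln(2+\xi))$. Hence $\Phi_\tau^*=O(\Gamma)$.

*Lower bound.* We treat the three terms of $\Gamma$ separately. A single row with all entries $1/\sqrt n$ has $\Phi_\tau^*=\min\{\ell\tau,1\}$. The matrix $\sqrt{r/n}\,\mathbf I_n$ has $\Phi_\tau^*=\min\{\ell\tau,r/q\}$.

For the last term, set

$$K=\Big\lfloor\min\Big\{r,\ \frac\Lambda{9\ln(2+\xi)}\Big\}\Big\rfloor.$$

If $K<2$, the first example suffices. Otherwise put $d=\lfloor r/K\rfloor\ge r/(2K)$. If $d>q$, then $r/q>K$ and the second example suffices. So assume $d\le q$, and let $R=\lceil2q/d\rceil$. Since $K\le\Lambda$,

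$$2\le R\le3q/d\le6\xi\le(2+\xi)^3.$$

Choose $Kd$ orthonormal directions, divided into $K$ groups of $d$. For $k=1,\dots,K$, repeat each direction of group $k$ exactly $N_k=TR^k$ times, scaled to have squared norm $1/N_k$. The resulting matrix has $\|\mathbf A\|_2=1$ and $\|\mathbf A\|_F^2=Kd\le r$.

It has at most $2dTR^K\le6qTR^{K-1}$ columns. This is at most $\ell q$, because

$$12R^{K-1}+2\le R^{3K}\le(2+\xi)^{9K}\le e^\Lambda\le2+2\ell/T.$$

Pad the matrix with zero columns.

Give each column of group $k$ weight $1/(dN_k)$, so that the total weight is $K$. We bound the weight of an arbitrary block $\Theta$ in two ways.

- Its weight is at most $q/(dN_1)\le1/T\le\tau$.
- Let $k$ be the first group that it meets, so that $s(\Theta)\ge1/N_k$. Each direction of this group occurs at most $s(\Theta)N_k$ times in $\Theta$, so the group contributes weight at most $s(\Theta)$. Later groups together contribute at most $q/(dRN_k)\le1/N_k\le s(\Theta)$.

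Every block therefore has weight at most $2\min\{s(\Theta),\tau\}$. Summing over blocks gives $\Phi_\tau^*\ge K/2$. ◀

### 4.2 Computational Hardness

*Proof of Proposition 4.* Deciding whether a cubic graph is 3-edge-colorable is NP-complete [8]. Let $\mathbf A$ be the unsigned vertex–edge incidence matrix of a cubic graph on $2q$ vertices. It has $3q$ columns.

A block has $s(\Theta)=2$ if its edges form a matching, and $s(\Theta)\ge3$ otherwise. A layout into three matchings is exactly a 3-edge-coloring, and it has $\Phi=6$ and $c_1=2$. Every other layout has $\Phi\ge7$ and $c_1\ge\frac23+\frac23+\frac34=\frac{25}{12}$. Either stated guarantee would therefore decide the coloring problem. ◀

### 4.3 Shuffling and Sorting

Two simpler ways to choose a layout fail to give a constant factor approximation.

**Shuffling.** Let $\mathbf A$ have $\ell$ orthonormal columns and zeros elsewhere, with $q$ dividing $\ell$. Storing the nonzero columns together gives $\Phi=\ell/q$. In a random layout, each block contains a nonzero column with probability at least $1-1/e$. The expected cost is thus $\Omega(\ell)$, a loss of $\Omega(q)$.

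**Sorting or bucketing by norm.** Let $K=\lfloor\log_2q\rfloor$ and take orthonormal vectors $\mathbf e_0,\dots,\mathbf e_{K-1}$. Let group $k$ contain $q2^k$ copies of $\mathbf e_k/\sqrt{q2^k}$, and pad to $n=q^2$. Placing $2^k$ columns of each group $k$ in every block gives $\Phi=1$. Any layout that keeps different norms apart, including the sorted order, has $\Phi=K$.

## 5 Summary and Conclusion

We studied unbiased block sampling when the storage order of $\mathbf A$ can be chosen in advance. The number of blocks needed against a worst-case $\mathbf B$ is an explicit function of the blocks' spectral norms. One polynomial-time order minimizes it within a constant factor at every accuracy, and a near-linear time order does so with an additive $O(\log^2n)$ term. Theorem 3 identifies when reordering recovers the full factor $q$ that block sampling can otherwise lose.

These results are theoretical. The constants in our rounding procedures are large, and we report no experiments. Our lower bounds assume that the estimator is unbiased and that each column is stored once. Natural next steps are to find a practical rounding method and to determine how much can be gained from biased estimators or replicated storage.

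## References

1. Z. Allen-Zhu, Y. T. Lee, and L. Orecchia. Using optimization to obtain a width-independent, parallel, simpler, and faster positive SDP solver. In *SODA*, 2016.
2. J. Batson, D. A. Spielman, and N. Srivastava. Twice-Ramanujan sparsifiers. *SIAM Journal on Computing*, 41(6), 2012.
3. N. Charalambides, M. Pilanci, and A. O. Hero. Approximate weighted CR coded matrix multiplication. In *ICASSP*, 2021.
4. M. B. Cohen, C. Musco, and J. Pachocki. Online row sampling. In *APPROX/RANDOM*, 2016.
5. P. Drineas, R. Kannan, and M. W. Mahoney. Fast Monte Carlo algorithms for matrices I: Approximating matrix multiplication. *SIAM Journal on Computing*, 36(1), 2006.
6. E. Ezeunala and H. Jiang. Kadison–Singer in deterministic polynomial time. arXiv:2609.17266, 2026.
7. A. Goel and I. Post. One tree suffices: A simultaneous O(1)-approximation for single-sink buy-at-bulk. *Theory of Computing*, 8, 2012.
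8. I. Holyer. The NP-completeness of edge-coloring. *SIAM Journal on Computing*, 10(4), 1981.
9. R. Kyng, K. Luh, and Z. Song. Four deviations suffice for rank 1 matrices. *Advances in Mathematics*, 375, 2020.
10. K. Liu. Unbiased low-rank approximation for repeated matrix-vector multiplication: Stability and optimal sampling. arXiv:2611.00787, 2026.
11. L. Lovász, J. Spencer, and K. Vesztergombi. Discrepancy of set-systems and matrices. *European Journal of Combinatorics*, 7, 1986.
12. A. W. Marcus, D. A. Spielman, and N. Srivastava. Interlacing families II: Mixed characteristic polynomials and the Kadison–Singer problem. *Annals of Mathematics*, 182, 2015.
13. D. Needell and J. A. Tropp. Paved with good intentions: Analysis of a randomized block Kaczmarz method. *Linear Algebra and its Applications*, 441, 2014.
14. D. Needell and R. Ward. Batched stochastic gradient descent with weighted sampling. arXiv:1608.07641, 2016.
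15. R. Peng, K. Tangwongsan, and P. Zhang. Faster and simpler width-independent parallel algorithms for positive semidefinite programming. arXiv:1201.5135, revised version.
16. J. A. Tropp. Column subset selection, matrix factorization, and eigenvalue optimization. In *SODA*, 2009.
17. J. A. Tropp. An introduction to matrix concentration inequalities. *Foundations and Trends in Machine Learning*, 8(1–2), 2015.
18. Y. Wu. A note on random sampling for matrix multiplication. arXiv:1811.11237, 2018.
19. C. Yang and C. Musco. Efficient block approximate matrix multiplication. In *ESA*, article 103, 2023.
20. N. E. Young. Sequential and parallel algorithms for mixed packing and covering. In *FOCS*, 2001.
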